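# The computational threshold of the hard-core model on Ramanujan graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, to leading order in the degree, the computational threshold of the hard-core model on non-bipartite $\Delta$-regular Ramanujan graphs. For every $\varepsilon>0$ and every sufficiently large fixed $\Delta$, Glauber dynamics has relaxation time $O(n)$ on each such graph when $\lambda\le(e-\varepsilon)/\sqrt\Delta$. The least-eigenvalue criterion used in earlier work stops near $1/(2\sqrt\Delta)$, so this enlarges the range by a factor tending to $2e$. The constant $e$ is optimal: unless NP = RP, there is no FPRAS on these graphs at any fixed rational fugacity between $(e+\varepsilon)/\sqrt\Delta$ and $1$. The mixing proof uses the second-derivative term of the Bochner identity to replace the adjacency matrix by a mean-field matrix. Expansion confines the significant part of that matrix to a small set, on which a Ramanujan graph branches at rate at most about $\sqrt\Delta$.

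## 1 Introduction

Let $G=(V,E)$ be a graph on $n$ vertices and let $\lambda>0$. The hard-core model is the distribution on independent sets given by
$$\mu_{G,\lambda}(X)=\frac{\lambda^{|X|}}{Z_G(\lambda)},\qquad Z_G(\lambda)=\sum_{X\text{ independent}}\lambda^{|X|}.$$
For maximum degree $\Delta$, approximating $Z_G(\lambda)$ is tractable below $\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta\sim e/\Delta$ and NP-hard above it [4, 5, 6].

Spectral information moves this boundary. Chen et al. [2] proved rapid mixing when $\lambda(-\lambda_{\min}(A_G)-1)<1$, and Göbel et al. [3] reproved this through a Bochner identity. The note [1] obtained approximate tensorization of entropy under the same condition. For random regular graphs these results cover $\lambda<1/(2\sqrt{\Delta-1}-1)$, and they use randomness only through an eigenvalue bound. Algorithms that use the randomness in other ways reach fugacities that grow with $\Delta$ [7, 8]. This leaves open how much tractability an optimal spectrum actually provides.

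We answer this question for large degree. Call a $\Delta$-regular graph *Ramanujan* if its centered adjacency matrix $B=A_G-\frac\Delta n\mathbf 1\mathbf 1^{\mathsf T}$ has norm at most $2\sqrt{\Delta-1}$. Bipartite graphs are thus excluded. Write $T_{\rm rel}$ and $T_{\rm mix}$ for the relaxation time and the worst-case mixing time of discrete-time random-scan Glauber dynamics.

**Theorem 1.1 (Rapid mixing on Ramanujan graphs).** *Fix $\varepsilon\in(0,1)$ and $\Delta\ge\Delta_0(\varepsilon)$. For every $\Delta$-regular Ramanujan graph on $n$ vertices and every*
$$0<\lambda\le\frac{e-\varepsilon}{\sqrt\Delta},$$
*we have $T_{\rm rel}=O_{\Delta,\varepsilon}(n)$ and $T_{\rm mix}=O_{\Delta,\varepsilon}(n^2\log(1/\lambda))$.*

**Theorem 1.2 (Matching hardness).** *Fix $\varepsilon\in(0,1)$, $\Delta\ge\Delta_0(\varepsilon)$ and a rational $\lambda$ with*
$$\frac{e+\varepsilon}{\sqrt\Delta}\le\lambda\le1.$$
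*Unless NP = RP, there is no FPRAS for $Z_G(\lambda)$ on $\Delta$-regular Ramanujan graphs.*

**Corollary 1.3 (Computational threshold).** *Let $\lambda_{\rm Ram}(\Delta)$ be the infimum of the positive rational $\lambda$ for which $Z_G(\lambda)$ has no FPRAS on $\Delta$-regular Ramanujan graphs. If NP $\ne$ RP, then $\sqrt\Delta\,\lambda_{\rm Ram}(\Delta)\to e$ as $\Delta\to\infty$.*

The main new estimate is Theorem 2.5. The Bochner identity [9, 3] has a nonnegative second-derivative term, which the least-eigenvalue criterion discards. We use that term to replace the indicator that a vertex is free by its conditional probability.

Several other ingredients adapt earlier ideas. Local belief propagation equations were used in coupling arguments by Efthymiou et al. [10]. Lemma 3.1 is a form of Kahale's small-set bound [11]. Lemma 3.2 follows the connective-constant and spectral-radius analyses of [12, 13], and the final gluing step is Knabe's argument [14]. Planting a subgraph of degree about $\sqrt\Delta$ in an expander goes back to [11, 19].

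Section 2 proves the comparison theorem and Section 3 applies it. The hardness proof is in Section A.

## 2 A spectral gap via mean-field comparison

In Sections 2 and 3, $\Delta$ is large and $o(1)$ refers to $\Delta\to\infty$. The letters $c,C$ denote absolute constants, and $C_\Delta$ denotes a constant depending only on $\Delta$.

### 2.1 Notation and the Bochner input

Let $\mu$ be the hard-core measure on a graph $H$. Write $N(i)$ and $N[i]$ for open and closed neighborhoods, and set
$$X^i=X\setminus N[i],\qquad F_i(X)=\mathbf 1\{X\cap N[i]=\emptyset\},\qquad \nabla_if(X)=f(X^i\cup\{i\})-f(X^i).$$
Let $P_i$ be conditional expectation given all spins except that of $i$. Put $L_i=(1+\lambda)(P_i-I)$ and $L=\sum_iL_i$. Thus $L$ deletes occupied vertices at rate $1$ and adds free vertices at rate $\lambda$, and
$$-\mu[fL_if']=\lambda\mu[F_i\nabla_if\,\nabla_if'].\tag{1}$$

Fix a function $\varphi$, write $g_i=\nabla_i\varphi$, and define
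$$\mathcal N=\sum_i\mu[F_ig_i^2],\quad \mathcal D=\lambda\sum_i\sum_{w\notin N[i]}\mu[F_iF_w(\nabla_wg_i)^2],\quad \mathcal T=\lambda\sum_i\sum_{j\sim i}\mu[F_iF_jg_ig_j].$$

**Proposition 2.1 (Bochner identity [9, 3]).** *We have*
$$-\mu[\varphi L\varphi]=\lambda\mathcal N,\qquad \mu[(L\varphi)^2]=\lambda\big((1+\lambda)\mathcal N+\mathcal D+\mathcal T\big).$$
*Hence $-L$ has spectral gap at least $\gamma$ if $\mathcal N+\mathcal D+\mathcal T\ge\gamma\mathcal N$ for all $\varphi$.*

*Proof.* Apply (1) to $\mu[L_i\varphi\,L_j\varphi]$. When $F_i=1$, the function $\nabla_iL_j\varphi$ equals $-(1+\lambda)g_i$ for $j=i$, equals $-\lambda F_jg_j$ for $j\sim i$, and equals $L_jg_i$ otherwise. In the last case apply (1) again. ∎

For the rest of this section, assume that $H$ has maximum degree at most $\Delta$, that it has no cycle of length at most five, and that
$$\frac1{3\sqrt\Delta}\le\lambda\le\frac e{\sqrt\Delta}.\tag{2}$$

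Let $d_i(X)$ count the neighbors $j$ of $i$ with $X\cap N(j)\subseteq\{i\}$. Set
$$u_i=\lambda d_i,\qquad a_i=\mu[F_i\mid X^i]=\frac1{\lambda+(1+\lambda)^{d_i}},\qquad p_i=\lambda a_i,\qquad h_i=\sum_{j\sim i}p_j.$$
For $j\sim i$, define $a_{ij}$ by the formula for $a_i$, but with $j$ always counted in $d_i$. Then $a_{ij}\le a_i\le(1+\lambda)a_{ij}$, and $a_{ij}=a_i$ when $F_j=1$. Also, $a_{ij}$ depends only on spins at distance three from $j$. Put $\hat u_j=\lambda\sum_{i\sim j}a_{ij}$, so that $\hat u_j\le h_j\le(1+\lambda)\hat u_j$.

**Definition 2.2 (Balanced vertices).** Let $\xi=\Delta^{-1/10}$. A vertex $i$ is *balanced* in $X$ if $|u_i-\hat u_i|\le\xi(1+\hat u_i)$. The set of unbalanced vertices is $\mathrm{Bad}=\mathrm{Bad}(X)$.

Whether $i$ is balanced depends only on the spins at distance two and three from $i$. At a balanced vertex,
$$a_i=\exp\big(-h_i+O(\xi)(1+h_i)\big),\qquad\text{and hence}\qquad a_ih_i\le e^{-1}+O(\xi).\tag{3}$$

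Finally, define a random vector and a random matrix by
$$y_i=\sqrt{a_i}\,g_i,\qquad M_{ij}=\sqrt{p_ip_j}\,\mathbf 1\{i\sim j\}.$$
Note that $\mu[\|y\|^2]=\mathcal N$.

### 2.2 The comparison theorem

**Lemma 2.3 (Star inequality).** *For every vertex $i$ and every function $W$,*
$$\big|\mu[(F_i-a_i)W\mid X^i]\big|^2\le\frac{6a_i}{1+u_i}\,\mu\Big[\lambda^2F_i(\nabla_iW)^2+\lambda\sum_{w\sim i}F_w(\nabla_wW)^2\,\Big|\,X^i\Big].$$

*Proof.* The conditional law $\nu$ is the hard-core measure on a star with $d=d_i$ leaves. Write $\nu=(1-\beta)\nu'+\beta\delta_{\{i\}}$, where $\beta=\lambda a_i$ and $\nu'$ is the product measure on the leaves. The left side is $a_i^2(W(\emptyset)-\nu W)^2$, and
$$W(\emptyset)-\nu W=(1-\beta)(W(\emptyset)-\nu'W)-\beta\nabla_iW.$$

Expand $W$ in the orthonormal product basis $(\chi_S)$ of $\nu'$. We have $\chi_S(\emptyset)^2=\lambda^{|S|}$, and the Dirichlet form of the leaves under $\nu'$ is $\mathcal E'=(1+\lambda)\sum_S|S|\hat W(S)^2$. Let $Y\sim\mathrm{Bin}(d,\lambda/(1+\lambda))$. Cauchy–Schwarz gives
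$$\nu'(\emptyset)(W(\emptyset)-\nu'W)^2\le\frac{\mathcal E'}{1+\lambda}\,\mathbb E\frac{\mathbf 1\{Y\ge1\}}Y\le\min\Big\{1,\frac2{u_i}\Big\}\mathcal E'\le\frac{3\mathcal E'}{1+u_i}.$$
Multiplying by $1-\beta$ turns $\nu'(\emptyset)$ into $a_i$ and turns $\mathcal E'$ into the leaf Dirichlet form under $\nu$. For the center, $a_i\beta^2(\nabla_iW)^2=a_i^2\lambda^2\nu[F_i(\nabla_iW)^2]$ and $a_i^2\le1/(1+u_i)$. Now use $(s+t)^2\le2s^2+2t^2$. ∎

**Lemma 2.4 (Unbalanced vertices).** *We have $\mu[\|y_{\rm Bad}\|^2]\le o(1)(\mathcal N+\mathcal D)$. Moreover, for $t\ge4\Delta^4$,*
$$\mu\big[\|y\|^2\mathbf 1\{|\mathrm{Bad}|\ge t\}\big]\le\frac{4|V(H)|e^{-\Delta^{1/4}}\mathcal N+C_\Delta\mathcal D}t.\tag{4}$$

*Proof.* Condition on all spins at distance at least three from $i$, and also on either the spin of $i$ or the event $F_i=1$. The branches at $i$ are then independent.

Suppose that a neighbor $j$ has $D$ children not blocked from outside. Then $j$ is counted in $d_i$ with probability $(1+\lambda)^{-D}$ if $j$ is forced to be empty, and with probability $(1+\lambda)/(\lambda+(1+\lambda)^D)$ otherwise. Both values are $(1+O(\lambda))a_{ji}$. Thus $u_i$ is $\lambda$ times a sum of independent Bernoulli variables, and its mean is $(1+O(\lambda))\hat u_i$. By Chernoff's bound, the conditional probability that $i\in\mathrm{Bad}$ is at most
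$$2\exp(-c\xi^2/\lambda)\le\exp(-\Delta^{1/4}).\tag{5}$$

Under the conditioning with $F_i=1$, the spins at distance two have a product law $\nu$. The two-point log-Sobolev inequality [22] tensorizes to
$$\mathrm{Ent}_\nu(g_i^2)\le\log\Delta\cdot\lambda\sum_{w:\,\mathrm{dist}(i,w)=2}\nu[F_w(\nabla_wg_i)^2].$$
The variational formula for entropy, together with (5), gives
$$\Delta^{1/4}\nu[g_i^2\mathbf 1\{i\in\mathrm{Bad}\}]\le\mathrm{Ent}_\nu(g_i^2)+\nu[g_i^2]\log2.$$
Averaging and summing over $i$ proves the first claim.

For (4), fix $v$. At most $2\Delta^4$ vertices lie within distance four of $v$, so
$$\mathbf 1\{|\mathrm{Bad}|\ge t\}\le\frac2t\sum_{i:\,\mathrm{dist}(i,v)\ge5}\mathbf 1\{i\in\mathrm{Bad}\}.$$
Each indicator on the right is determined by $X^v$. Let $\mathrm{Var}^{(i)}$ denote conditional variance in the spins at distance one and two from $i$. By (5),
$$\mu[y_v^2\mathbf 1\{i\in\mathrm{Bad}\}]=\mu[F_vg_v^2\mathbf 1\{i\in\mathrm{Bad}\}]\le2e^{-\Delta^{1/4}}\mu[F_vg_v^2]+2\mu[F_v\mathrm{Var}^{(i)}g_v].$$
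These blocks have at most $\Delta^2$ vertices, so they satisfy a Poincaré inequality with constant $C_\Delta$. Each vertex belongs to at most $\Delta^2$ blocks. Summing over $i$ and $v$ gives (4). ∎

**Theorem 2.5 (Mean-field comparison).** *Let $H$ have maximum degree at most $\Delta$ and no cycle of length at most five, and assume (2). Then, uniformly in $H$ and $\varphi$,*
$$\big|\mathcal T-\mu[y^{\mathsf T}My]\big|\le o(1)(\mathcal N+\mathcal D).$$

*Proof.* We remove the two indicators in $\mathcal T$ one at a time. Put
$$W_i=\lambda\sum_{j\sim i}F_jg_j,\qquad W'_j=\lambda\sum_{i\sim j}a_{ij}g_i.$$
Then $\mathcal T=\sum_i\mu[F_ig_iW_i]$. Define
$$\mathcal T_1=\sum_i\mu[a_ig_iW_i]=\sum_j\mu[F_jg_jW_j'],\qquad\mathcal T_2=\sum_j\mu[a_jg_jW'_j].$$

*From $\mathcal T$ to $\mathcal T_1$.* At most $d_i$ neighbors of $i$ are free. When $F_i=1$, therefore,
$$(\nabla_iW_i)^2=W_i^2\le\lambda u_i\sum_{j\sim i}F_jg_j^2.$$
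When $w\sim i$ and $F_w=1$, adding $w$ blocks no other neighbor of $i$. Hence
$$(\nabla_wW_i)^2\le2\lambda^2g_w^2+2\lambda u_i\sum_{j\sim i,\ j\ne w}F_j(\nabla_wg_j)^2.$$
Two vertices have at most one common neighbor. Lemma 2.3 and Cauchy–Schwarz now give
$$|\mathcal T-\mathcal T_1|^2\le6\mathcal N(3\lambda^3\Delta\mathcal N+2\lambda\mathcal D)\le C\lambda(\mathcal N+\mathcal D)^2.$$

*From $\mathcal T_1$ to $\mathcal T_2$.* The coefficients $a_{ij}$ do not depend on spins in $N[j]$. Thus $\nabla_jW'_j=0$, and for $w\sim j$ with $F_w=1$,
$$(\nabla_wW_j')^2\le\lambda\hat u_j\sum_{i\sim j,\ i\ne w}a_i(\nabla_wg_i)^2.$$
Since $F_w(X)\le F_w(X^i)$, we have $\mu[a_iF_w(\nabla_wg_i)^2]\le\mu[F_iF_w(\nabla_wg_i)^2]$. Applying Lemma 2.3 again,
$$|\mathcal T_1-\mathcal T_2|^2\le6\mathcal D\sum_j\mu\Big[y_j^2\,\frac{\lambda\hat u_j}{1+u_j}\Big].$$
The fraction is at most $2\lambda$ when $j$ is balanced, and it is always at most $\lambda^2\Delta\le e^2$. By Lemma 2.4, the right side is $o(1)(\mathcal N+\mathcal D)^2$.

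*From $\mathcal T_2$ to $M$.* We have $\mathcal T_2=\mu[\sum_i\sum_{j\sim i}(a_{ij}/a_i)M_{ij}y_iy_j]$, so
$$|\mathcal T_2-\mu[y^{\mathsf T}My]|\le\sum_i\mu\Big[y_i^2\,\lambda\sum_jM_{ij}\Big].$$
Always $\lambda\sum_jM_{ij}\le e^2$. If $i$ is balanced, (3) gives $\lambda\sum_jM_{ij}\le\lambda\sqrt{\Delta p_ih_i}\le e\sqrt\lambda$. One more use of Lemma 2.4 finishes the proof. ∎

## 3 The hard-core model on Ramanujan graphs

Let $G$ be a $\Delta$-regular Ramanujan graph on $n$ vertices. Until the proof of Theorem 1.1, assume $1/(3\sqrt\Delta)\le\lambda\le(e-\varepsilon)/\sqrt\Delta$. Choose an integer $k=k(\varepsilon)\ge2$ such that
$$\theta:=\big((4k)^{1/k}(1-\varepsilon/e)\big)^{1/2}<1,$$
and put $r=(4k)^{1/k}\sqrt\Delta$. Then $\lambda r/e\le\theta^2$. Call $U\subseteq V$ *small* if $|U|\le\Delta^{-k}n$. Let $Q_\ell^U$ be the matrix counting nonbacktracking walks of length $\ell$ in $G[U]$.

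We prove one gap estimate for small sets and another for large subgraphs without short cycles, and then combine them.

**Lemma 3.1 (Walks in small sets).** *If $U$ is small, then $\sum_{\ell\ge0}r^{-\ell}\|Q_\ell^U\|\le4k\Delta^k$. If also $G[U]$ has maximum degree at most $D\sqrt\Delta$, and $\Delta$ is large in terms of $D$ and $k$, then $\|A_{G[U]}\|\le r$.*

*Proof.* Put $b=\Delta-1$. With $\mathsf U_k$ the Chebyshev polynomials of the second kind,
$$Q_k^V=b^{k/2}(\mathsf U_k-b^{-1}\mathsf U_{k-2})\big(A_G/(2\sqrt b)\big).$$
This matrix has norm at most $2kb^{k/2}$ on $\mathbf 1^\perp$, and its eigenvalue on $\mathbf 1$ is at most $\Delta^k$. It dominates $Q_k^U$ entrywise, so
$$\|Q_k^U\|\le\Delta^k|U|/n+2kb^{k/2}\le\tfrac34r^k.$$
The first claim follows from the entrywise bound $Q^U_{\ell+\ell'}\le Q_\ell^UQ_{\ell'}^U$.

For the second, separate the walks of length $k$ that backtrack at some position. This gives $\|A_{G[U]}\|^k\le\frac34r^k+k(D\sqrt\Delta)^{k-1}\le r^k$. ∎

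**Lemma 3.2 (Gap on small sets).** *For every small $U$, the generator $-L$ on $G[U]$ has gap at least $\gamma_1(\Delta,\varepsilon)>0$.*

*Proof.* We use two published facts. First, bounded degree, bounded marginals and spectral independence under all pinnings imply a gap for $-L$ that does not depend on the number of vertices [17]. Second, the influence
$$\Psi(v,w)=\mu(w\in X\mid v\in X)-\mu(w\in X\mid v\notin X)$$
is the sum of the influences of the root on the copies of $w$ in Weitz's self-avoiding walk tree [4, 16].

Pinning leaves a smaller set, and (2) bounds the marginals. So it suffices to bound the spectral radius of $|\Psi|$.

Delete the pinned and blocked vertices of the tree. Let $q_x\le\lambda$ be the occupation probability of a node $x$ in its own subtree, and let $s_x$ be the sum of $q$ over its children. The influence along a path $x_0,\dots,x_\ell$ from the root has absolute value $q_{x_1}\cdots q_{x_\ell}$. The tree recursion gives $q_x\le\lambda e^{-s_x}$, so $q_xs_x\le\lambda/e$. Summing successively from the deepest level,
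$$\sum_{\text{paths of length }\ell}(q_{x_1}\cdots q_{x_\ell})^2\le\lambda^2\Delta(\lambda/e)^{\ell-1}.$$

Let $z>0$ be a Perron vector of $\sum_\ell r^{-\ell}Q_\ell^U$ on each component. Lemma 3.1 gives $Q_\ell^Uz\le4k\Delta^kr^\ell z$. Paths in the tree are distinct nonbacktracking walks, so Cauchy–Schwarz yields
$$\sum_{w\ne v}|\Psi(v,w)|\sqrt{z_w}\le\sum_{\ell\ge1}\big(\lambda^2\Delta(\lambda/e)^{\ell-1}(Q_\ell^Uz)_v\big)^{1/2}\le O_{\Delta,k}(1)\sum_{\ell\ge1}\theta^\ell\sqrt{z_v}.$$
This bounds the spectral radius. ∎

Call an induced subgraph $H$ of $G$ a *bulk* if it has no cycle of length at most five and omits at most $\Delta^{-2k}n$ vertices. The notation of Section 2 applies to $H$. Extend $p$ and $y$ by zero to $V$, and set $h=A_Gp$.

**Lemma 3.3 (Few vertices have a weak field).** *Let $X$ be an independent set of a bulk $H$ with $|\mathrm{Bad}(X)|\le\Delta^{-2k}n$. Then $\{i:h_i\le\frac13\log\Delta\}$ is small.*

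*Proof.* Let $\Omega$ consist of the unbalanced and the omitted vertices. Write $h=\bar h\mathbf 1+z$, where $\bar h=\frac\Delta n\sum_ip_i$ and $z=Bp$. Put $p_*=\lambda e^{-\bar h}$.

We have $\|z\|^2\le4\Delta\lambda^2n\le30n$, so at least $n/2$ vertices outside $\Omega$ have $|z_i|\le8$. If $\bar h\le\log\Delta$, then (3) gives $p_i\ge cp_*$ at these vertices, and hence $\Delta p_*\le C\log\Delta$. The last bound is immediate if $\bar h>\log\Delta$. In particular,
$$\bar h\ge(\tfrac12-o(1))\log\Delta.$$

We record three consequences for $i\notin\Omega$.

- If $\xi\log\Delta\le w\le1$ and $|z_i|\le w$, then $|p_i-p_*|\le Cw\log\Delta/\Delta$. When $\bar h\le\log\Delta$, this holds because $p_i/p_*=e^{O(w)}$. Otherwise both numbers are $O(\Delta^{-3/2})$.
- If $h_i>\frac13\log\Delta$, then $|p_i-p_*|\le\lambda\Delta^{-1/4}$.
- If $h_i\le\frac13\log\Delta$, then $|z_i|\ge\frac18\log\Delta$. This also holds for $i\in\Omega$.

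Let $J=3k$. For $0\le j\le J$, set
$$w_j=(\log\Delta)^{2(j-J)},\qquad V_j=\sum_iz_i^2\,\mathbf 1\{|z_i|>w_j\}.$$
Split $p-p_*\mathbf 1=f+f'$, where $f'$ is the restriction to $\Omega\cup\{i:|z_i|>w_j\}$. Since $B\mathbf 1=0$, we have $z=Bf+Bf'$. The first consequence gives
$$\|Bf\|_\infty\le2\Delta\|f\|_\infty\le w_{j+1}/2.$$
Therefore $V_{j+1}\le4\|Bf'\|^2\le16\Delta\|f'\|^2$. The other two consequences, with $|f'_i|\le\lambda$, give
$$V_{j+1}\le16e^2\Big(|\Omega|+\frac{V_j}{\sqrt\Delta\,w_j^2}+\frac{64V_J}{\log^2\Delta}\Big)\le\Delta^{-2/5}V_j+C|\Omega|+o(1)V_J.$$
Iterate from $V_0\le30n$ and absorb the last term. We obtain
$$V_J\le C(\Delta^{-6k/5}+\Delta^{-2k})n\le\Delta^{-k}n.$$
Each vertex in the statement contributes at least $1$ to $V_J$. ∎

**Theorem 3.4 (Gap on the bulk).** *If $\Delta\ge\Delta_0(\varepsilon)$ and $n\ge n_0(\Delta,\varepsilon)$, then $-L$ has gap at least $(1-\theta)/3$ on every bulk.*

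*Proof.* Let $P=\mathrm{diag}(p)$ and $M_0=P^{1/2}BP^{1/2}$. For every configuration, $M\succeq M_0$ and $\|M_0\|\le2e$. Fix $\eta>0$ by $4e\sqrt\eta=(1-\theta)/2$.

Suppose first that $|\mathrm{Bad}|\le\Delta^{-2k}n$. Let $U$ be the set of balanced vertices with $a_i\ge\eta$. By (3), $h_i\le1/\eta$ on $U$. So $U$ is small by Lemma 3.3, and $G[U]$ has maximum degree at most $1/(\lambda\eta^2)\le3\eta^{-2}\sqrt\Delta$.

Lemma 3.1 now provides a vector $z>0$ on $U$ with $A_{G[U]}z\le rz$. For $i\in U$, Cauchy–Schwarz and (3) give
$$\sum_{j\in U}M_{ij}\sqrt{z_j}\le\sqrt{p_ih_i\,rz_i}\le(\theta+o(1))\sqrt{z_i}.$$
Hence the restriction of $M$ to $U$ has norm at most $\theta+o(1)$. The same holds for $M_0$, because the two restrictions differ in norm by at most $\Delta\lambda|U|/n=o(1)$.

Outside $U$ we have $\|P^{1/2}(y-y_U)\|\le\sqrt\lambda\,(\sqrt\eta\|y\|+\|y_{\rm Bad}\|)$. It follows that
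$$y^{\mathsf T}My\ge-(\theta+4e\sqrt\eta+o(1))\|y\|^2-4e\|y\|\|y_{\rm Bad}\|.$$

On all other configurations use $y^{\mathsf T}My\ge-2e\|y\|^2$. Take expectations and apply Lemma 2.4 with $t=\Delta^{-2k}n$. Together with Theorem 2.5, this gives
$$\mathcal T\ge-\frac{1+\theta}2\mathcal N-o(1)(\mathcal N+\mathcal D)$$
for large $n$. Proposition 2.1 completes the proof. ∎

*Proof of Theorem 1.1.* If $\lambda<1/(3\sqrt\Delta)$, then $A_G\succeq-2\sqrt\Delta\,I$ gives $\mathcal T\ge-\frac23\mathcal N$, and Proposition 2.1 applies directly. We may therefore assume (2). We may also take $n$ large, since finitely many graphs affect only the constant.

Let $K_v=I-P_v$, and write $\mathcal K_U=\sum_{v\in U}K_v$ and $\mathcal K=\mathcal K_V$. Set
$$\gamma=\tfrac12\min\{\gamma_1,(1-\theta)/3\},\qquad m=\lceil2\Delta/\gamma\rceil.$$
Let $S$ be the set of vertices on cycles of length at most five. By Abért, Glasner and Virág [15], $|S|/n\to0$ as $n\to\infty$, uniformly over $\Delta$-regular Ramanujan graphs. Define levels and windows by
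$$\ell(v)=\min\{\mathrm{dist}(v,S),m\},\qquad U_s=\{v:s\le\ell(v)<s+m\}\quad(s\in\mathbb Z).$$

Suppose the interval $[s,s+m)$ does not contain $m$. Then $U_s$ lies within distance $m$ of $S$, so it is small when $n$ is large. Suppose instead that the interval contains $m$. Then $U_s$ avoids $S$ and omits a vanishing fraction of $V$, so every pinning outside $U_s$ leaves a bulk. Lemma 3.2 and Theorem 3.4 thus give
$$\mathcal K_{U_s}^2\succeq\gamma\mathcal K_{U_s}\qquad\text{for every }s.$$

A pair $v,w$ lies in exactly $m-|\ell(v)-\ell(w)|$ windows. For nonadjacent $v,w$ the projections $K_v,K_w$ commute, so $K_vK_w\succeq0$. For adjacent $v,w$ the levels differ by at most one, and $K_vK_w+K_wK_v\succeq-K_v-K_w$. Hence
$$m\mathcal K^2=\sum_s\mathcal K_{U_s}^2+\sum_{v,w}|\ell(v)-\ell(w)|K_vK_w\succeq(\gamma m-\Delta)\mathcal K.$$
So $\mathcal K$ has gap at least $\gamma/2$.

The Glauber transition matrix is $I-\mathcal K/n\succeq0$, which gives $T_{\rm rel}\le2n/\gamma$. The mixing bound follows from $T_{\rm mix}=O(T_{\rm rel}\log(4/\mu_{\min}))$ and $\mu_{\min}\ge(\lambda/2)^n$. ∎

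*Proof of Corollary 1.3.* Theorem 1.2 gives the upper bound. For the lower bound, let $\lambda\le(e-\varepsilon)/\sqrt\Delta$ and $\lambda_j=\lambda(1-1/n)^j$. The ratio $Z_G(\lambda_{j+1})/Z_G(\lambda_j)$ is the mean of $(1-1/n)^{|X|}\in[1/4,1]$ under $\mu_{G,\lambda_j}$, and Theorem 1.1 lets us sample from this measure. After $O(n\log(n/\delta))$ steps we have $Z_G(\lambda_j)\le1+\delta$. Estimating the ratios and multiplying gives an FPRAS. ∎

**Remaining question.** The entropy argument of [1] gives $O(n\log n)$ mixing below $1/(2\sqrt{\Delta-1}-1)$, while Theorem 1.1 gives $O(n^2)$ in the larger range. We do not know whether approximate tensorization of entropy holds throughout that range.

## A Hardness above the threshold

Fix $\Delta$ and $\lambda$ as in Theorem 1.2. Put $b=\Delta-1$, $\rho=2\sqrt b$ and $d=\lfloor\sqrt b\rfloor$, and let $R>0$ solve $R(1+R)^b=\lambda$. In this section, asymptotic notation refers to the size of the instance.

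We reduce from the following result of Sly and Sun [6, Theorem 1 and the discussion after Theorem 2]. For each $\lambda'>\lambda_c(d)$ there is $c_*>0$ such that, unless NP = RP, no randomized polynomial-time algorithm approximates $Z_H(\lambda')$ within a factor $e^{c_*N}$ on $N$-vertex $d$-regular graphs $H$.

Attaching $H$ to a random regular graph would normally reduce its effective fugacity to about $R$. We prevent this by adding triangles far from $H$ and letting the unstable tree recursion amplify their effect.

Let $K=2\lceil2\log b\rceil+2$. Form $T$ from the complete $b$-ary tree of depth $K$ by completing each leaf to a triangle with two new vertices. Form $\Gamma$ by joining each vertex of $H$ to the roots of $\Delta-d$ private copies of $T$. Write $\mathrm{def}(v)=\Delta-\deg_\Gamma(v)$, and let $Z^*_\Gamma$ be the partition function of $\Gamma$ with fugacities $\lambda(1+R)^{-\mathrm{def}(v)}$.

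**Lemma A.1 (The gadget).** *There are computable constants $c_1>0$ and $\lambda'>\lambda_c(d)$, independent of $H$, such that $Z_\Gamma^*=c_1^NZ_H(\lambda')$. Moreover, with $\gamma_0=(1+1/b)/\sqrt b$,*
$$\rho I\pm A_\Gamma-\gamma_0\,\mathrm{diag}(\mathrm{def})\succeq0.\tag{6}$$

*Proof.* Let $q=R/(1+R)$. Since $\lambda\ge\Delta^{-1/2}$, we have $bq\ge\frac13\log\Delta$. Let $R_j=Re^{t_j}$ be the occupation odds, within its own subtree, of a tree vertex at height $j$. The two new vertices of each triangle have fugacity $R(1+R)$. Therefore
$$t_0=-\log(1+q^2)\le-b^{-2},\qquad t_{j+1}=-b\log(1-q+qe^{t_j}).$$

If $t_j<0$, then $t_{j+1}\ge\frac12bq\min\{|t_j|,1\}$, and Jensen's inequality gives $t_{j+2}\le-bq\,t_{j+1}$. Hence $t_{K-2}\le-1$ and $t_K\le-(bq)^2/2$, so $R_K\le\Delta^{-2}$. Summing out the copies of $T$ gives the first claim, with
$$\lambda'=\lambda(1+R_K)^{-(\Delta-d)}\ge(1-1/\Delta)\lambda>\lambda_c(d).$$

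By taking absolute values of coordinates, it suffices to prove (6) with the minus sign. We eliminate vertices by Schur complements, starting from the triangles. Each new triangle vertex has diagonal entry at least $\sqrt b$. Eliminating a pair of them leaves a pivot at the leaf of at least
$$2\sqrt b-(b-2)\gamma_0-\frac2{\sqrt b-1}\ge\sqrt b\,(1-2/b).$$
Pivots $\sqrt b(1-s)$ at one level produce pivots $\sqrt b(1-s')$ at the next, where $1/s'=1/s-1$. So each root has pivot at least $\sqrt b(1-3/b)$. Since $\Delta-d\le b-3$, the matrix that remains on $H$ dominates $\sqrt b\,I-A_H\succeq0$. ∎

Replacing $H$ by $\Delta$ disjoint copies, we may assume that $\sum_v\mathrm{def}(v)=m\Delta$ for an integer $m=\Theta(N)$. Let $G_0$ be a random $\Delta$-regular graph on $n=2m^7$ vertices, drawn from the configuration model conditioned on being simple. Let $\mu_0$ be its hard-core measure and $B_0$ its centered adjacency matrix.

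The half-edge labels order the neighbors of each vertex $v$. Let $\sigma_v(X)\in\{0,1\}^{1+\Delta}$ be the pattern of $X$ on the star at $v$. The corresponding law on the infinite tree is
$$\pi(0,s)=R^{|s|}/\Xi,\qquad\pi(1,\mathbf 0)=\lambda/\Xi,\qquad\Xi=\lambda+(1+R)^\Delta.$$
The next lemma is a standard second-moment calculation (compare [20]), which is short when $\lambda\le1$.

**Lemma A.2 (Two replicas).** *For every $\eta>0$ there is $c_\eta>0$ such that the following holds with high probability over $G_0$. If $X,X'$ are independent samples from $\mu_0$, then the empirical law of $(\sigma_v(X),\sigma_v(X'))$ is within $\eta$ of $\pi\otimes\pi$ with probability at least $1-e^{-c_\eta n}$.*

*Proof.* Consider $j\in\{1,2\}$ replicas, with spins $s\in\{0,1\}^j$. Two spins are compatible if their supports are disjoint. Let $P$ be an empirical star law with vertex marginal $P_{\rm v}$ and symmetric edge marginal $P_{\rm e}$. Counting patterns and consistent pairings shows that configurations of type $P$ have expected total weight $\exp(n\Phi_j(P)+O(\log n))$, where
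$$\Phi_j(P)=\mathsf H(P)-\tfrac\Delta2\mathsf H(P_{\rm e})+\mathbb E_P|s|\log\lambda\le\tfrac\Delta2\mathsf H(P_{\rm e})-b\,\mathsf H(P_{\rm v})+\mathbb E_P|s|\log\lambda.$$
Here $\mathsf H$ is Shannon entropy. Equality holds exactly when the leaves are i.i.d. given the center.

A maximizer charges every compatible pair. Otherwise there is a compatible pair with $P_{\rm e}(s,t)=0<P_{\rm v}(t)$. Moving mass $x$ symmetrically onto it gains at least $\frac12x\log(1/x)-O(x)$, which is positive for small $x$. The Lagrange conditions therefore give $P_{\rm e}(s,t)\propto\psi_s\psi_t$ on compatible pairs, with
$$\psi_s\propto\lambda^{|s|}\Big(\sum_{t\text{ compatible with }s}\psi_t\Big)^b.$$

For $j=1$ the only solution is $\psi\propto(1,R)$. For $j=2$, write $\psi=(1,y_1,y_2,y_3)$ with sum $\Sigma$. Then
$$y_1=\lambda\Big(\frac{1+y_2}\Sigma\Big)^b,\qquad y_2=\lambda\Big(\frac{1+y_1}\Sigma\Big)^b,\qquad y_3=\lambda^2\Sigma^{-b}.$$
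So $y_1(1+y_1)^b=y_2(1+y_2)^b$, which forces $y_1=y_2=y$ and $y_3=\lambda y(1+y)^{-b}$. With $t=y/(1+y)$, the remaining equation is
$$y\big(1+t+\lambda t(1-t)^b\big)^b=\lambda.$$
The bracket has derivative at least $1-\lambda bt(1-t)^{b-1}\ge0$ in $t$, so the solution $\psi=(1,R,R,R^2)$ is unique. Thus $\pi\otimes\pi$ is the unique maximizer of $\Phi_2$, with value $2\Phi_1(\pi)$.

By Paley–Zygmund, $\log Z_{G_0}\ge n\Phi_1(\pi)-o(n)$ with probability at least $e^{-o(n)}$. A switching changes $\log Z_{G_0}$ by $O(1)$, so Azuma's inequality for pairings [21] raises this probability to $1-o(1)$. Markov's inequality for the total weight of types more than $\eta$ from $\pi\otimes\pi$ now proves the claim. Conditioning on simplicity preserves it, because that event has probability bounded below. ∎

At the spectral edges, the Green functions of the $\Delta$-regular tree are
$$\sum_{j\ge0}\frac{(\pm A_{\rm tree})^j(x,y)}{\rho^{j+1}}=\frac{\sqrt b}{b-1}\big(\pm b^{-1/2}\big)^{\mathrm{dist}(x,y)}.\tag{7}$$
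Let $\mathcal G^\pm=(\rho I\mp B_0)^{-1}$, and fix a small rational $\omega=\omega(\Delta)>0$. Call $v$ *good* if it lies in no triangle and, on the star at $v$, all entries of $\mathcal G^+$ and $\mathcal G^-$ are within $\omega$ of (7).

**Lemma A.3 (The host graph).** *For large $n$, with probability at least $0.6$, we have $\|B_0\|<\rho$, we have $\|\mathcal G^\pm\|_F^2=O(n^{5/3})$, and all but $o(n)$ vertices are good.*

*Proof.* We use two results of Huang, McKenzie and Yau [18, Theorems 1.1 and 1.2].

- With high probability, every nontrivial eigenvalue $\alpha_i$ is within $n^{-2/3+0.01}\min\{i,n-i+1\}^{-1/3}$ of the corresponding Kesten–McKay quantile.
- At scale $n^{-2/3}$, each extreme nontrivial eigenvalue has a Tracy–Widom limit, which gives mass about $0.83$ to the inner side of the edge.

So for some fixed $s>0$, with probability greater than $0.62$, the first property holds and $\|B_0\|\le\rho-sn^{-2/3}$.

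On this event the $n^{0.1}$ outermost eigenvalues at each edge contribute $o(n)$ to $\mathrm{tr}(\rho-|B_0|)^{-1}$. For $n^{0.1}<i\le n/2$, the $i$th eigenvalue from either edge is at distance $\Omega((i/n)^{2/3})$ from that edge. Hence $(\rho-|x|)^{-1}$ is uniformly integrable against the empirical spectral measures. In particular $\mathrm{tr}\,\mathcal G^\pm=O(n)$. Together with $\|\mathcal G^\pm\|=O(n^{2/3})$, this gives the Frobenius bound.

Truncate the geometric series for $\mathcal G^\pm$ after $\ell$ terms. On stars with a tree neighborhood of radius $\ell+1$, the truncated series agrees with that of (7) up to $O_\ell(1/n)$. The $(x,y)$ entry of the remainder is bounded by the average of the $x$ and $y$ diagonal entries of
$$|B_0/\rho|^\ell(\rho-|B_0|)^{-1}.$$
By uniform integrability, the normalized trace of this matrix tends to zero as $n\to\infty$ and then $\ell\to\infty$. Markov's inequality finishes the proof. ∎

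*Proof of Theorem 1.2.* Suppose that $G_0$ satisfies Lemma A.3 and, by a diagonal choice, Lemma A.2 for every fixed $\eta$.

Choose centers $v_1,\dots,v_m$ independently and uniformly among the good vertices. With high probability their mutual distances are at least four. Delete the centers, and let $S$ be the set of their $m\Delta$ former neighbors. In a fixed order, join each vertex of $S$ to one vertex of $\Gamma$, so that each $v\in\Gamma$ receives $\mathrm{def}(v)$ edges. The resulting graph $G$ is simple and $\Delta$-regular.

*The graph $G$ is Ramanujan with high probability.* Restrict $\mathcal G^\pm$ to the $m$ chosen stars. The off-diagonal blocks have expected squared Frobenius norm $O(m^2n^{-1/3})=o(1)$ in total. So the restriction is within $(\Delta+1)\omega+o(1)$, in operator norm, of a direct sum of tree blocks (7). In a tree block, the Schur complement obtained by eliminating the center is $b^{-1/2}I$.

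Let $D^\pm\succ0$ be $\rho I\mp B_0$ with the centers deleted. For small enough $\omega$, the Schur formula gives $((D^\pm)^{-1})_{SS}\preceq\gamma_0I$. Equivalently,
$$y^{\mathsf T}D^\pm y\ge\|y_S\|^2/\gamma_0\qquad\text{for all }y.$$
Write a vector on $G$ as $x=(y,w)$, where $w$ is its part on $\Gamma$. The joining edges contribute at most $\|y_S\|^2/\gamma_0+\gamma_0\sum_v\mathrm{def}(v)w_v^2$ to $x^{\mathsf T}A_Gx$ in absolute value. By (6),
$$\rho\|x\|^2\mp x^{\mathsf T}A_Gx\pm\frac\Delta n(\mathbf 1^{\mathsf T}y)^2\ge0.$$
The upper signs show that at most one eigenvalue of $A_G$ exceeds $\rho$. The lower signs show that none is below $-\rho$.

*The partition function of $G$.* Let $\sigma=(\sigma_1,\dots,\sigma_m)$ range over star patterns with empty centers. Set
$$Y(\sigma)=\mu_0(\sigma_{v_i}=\sigma_i\text{ for all }i),\qquad\pi(\sigma)=\prod_i\pi(\sigma_i).$$
Let $W(\sigma)$ be the partition function of $\Gamma$ at fugacity $\lambda$, after removing the vertices blocked by $\sigma$. Then
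$$\frac{Z_G}{Z_{G_0}}=\sum_\sigma W(\sigma)Y(\sigma),\qquad\sum_\sigma W(\sigma)\pi(\sigma)=c_2^mZ_\Gamma^*,\qquad c_2=\frac{(1+R)^\Delta}\Xi.$$
We claim that, uniformly in $\sigma$ and with respect to the random centers,
$$\mathbb EY(\sigma)\le e^{o(m)}\pi(\sigma),\qquad\mathbb P\big(Y(\sigma)\ge e^{-o(m)}\pi(\sigma)\big)=1-o(1).\tag{8}$$
The first bound follows by averaging over the centers before averaging over $X$. This uses Lemma A.2, the fact that almost all vertices are good, and $m=o(n)$.

For the second bound, reveal the centers in order. As long as they are at distance at least four, each prescribed pattern has conditional probability at least $c_0=\lambda^\Delta2^{-1-\Delta^2}$. To see this, resample the ball of radius two and require its outer layer to be empty. Hence the measure $\nu$ conditioned on the earlier patterns has density at most $c_0^{-m}=e^{o(n)}$ with respect to $\mu_0$. The concentration in Lemma A.2 therefore passes to $\nu\otimes\nu$, and expanding the square gives
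$$\frac1n\sum_v\big(\nu(\sigma_v=\sigma_i)-\pi(\sigma_i)\big)^2=o(1).$$
So each step has conditional probability $(1+o(1))\pi(\sigma_i)$, except for an $o(1)$ fraction of the choices of $v_i$. With high probability only $o(m)$ steps are exceptional, and each of them contributes a factor at least $c_0$. This proves (8).

Average (8) against the probability measure proportional to $W(\sigma)\pi(\sigma)$, and apply Markov's inequality. By Lemma A.1, with high probability,
$$\log Z_G(\lambda)-\log Z_{G_0}(\lambda)=m\log c_2+N\log c_1+\log Z_H(\lambda')+o(N).$$

The construction takes randomized polynomial time, since the good vertices can be found by linear algebra over $\mathbb Q(\sqrt b)$. If $\|B_0\|\ge\rho$, or if there is no good vertex, or if $G$ is not a $\Delta$-regular Ramanujan graph, the trial returns an arbitrary value. Otherwise we apply the assumed FPRAS to $G$ and to $G_0$. For large $N$, a trial estimates $\log Z_H(\lambda')$ to within $o(N)$ with probability at least $0.55$. Taking the median of repeated trials contradicts the theorem of Sly and Sun, unless NP = RP. ∎
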